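\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\CF}{\mathrm{CF}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Counterfactual Fairness by Conditioning\\ on the Latent Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that informs decisions about people is often required to be fair as well as accurate.
Counterfactual Fairness (CF) asks that a prediction be unaffected by an intervention on the sensitive attribute.
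For invertible causal models, Zhou et al.\ (2024) proved that the most accurate fair predictor mixes the Bayes predictions at the factual and counterfactual inputs.
Their proof solves a constrained optimization problem for each such pair of inputs.
We give a shorter proof that removes this optimization.
The Bayes prediction is affine in the binary attribute, with coefficients that depend only on the latent variable $U$, and mixing replaces the attribute by its mean.
The mixture is therefore $\E[Y\mid U]$, while every fair prediction is a function of $U$.
The proof is self-contained and covers squared loss and cross-entropy under the original assumptions.
It also gives the exact regret of every fair predictor, and leads to short proofs of the other two theorems in the main text of that paper.
\end{abstract}

\section{Introduction}

Predictions about credit, employment or medical care can depend on a sensitive attribute both directly and through the features that the attribute influences.
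Counterfactual Fairness (CF), due to \citet{kusner}, rules out both kinds of dependence: a person must receive the prediction they would have received as a member of another group.
One can meet this requirement by predicting from latent variables \citep{kusner} or from symmetric functions of the factual and counterfactual features \citep{zuo}.

\citet{zhou} determined how accurate a fair predictor can be.
Their main theorem (Theorem 3.3 there) concerns models in which the latent variable $U$ is independent of the attribute $A$ and can be recovered from the observations.
It says that an optimal fair predictor is obtained by averaging the Bayes predictions for a person and for their counterfactual, with the group probabilities as weights.
The proof first derives the Bayes predictor by differentiation.
It then splits the constrained risk minimization into two-point problems indexed by the value of $U$, and solves these by convexity and a second differentiation for each loss.

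We show that the second stage can be replaced by one identity.
Let $M_0$ and $M_1$ be the Bayes predictions of the target $Y$ under the two values of the attribute, and let $p=\Prob(A=1)$.
Both predictions are functions of $U$, so
\[
\E[Y\mid U]=\E\big[\underbrace{(1-A)M_0+AM_1}_{\text{Bayes prediction}}\bigm| U\big]=\underbrace{(1-p)M_0+pM_1}_{\text{mixture}}.
\]
A fair prediction is a function of $U$, and no function of $U$ predicts better than $\E[Y\mid U]$.
The view of an optimal invariant predictor as a conditional mean is known \citep{veitch,anthis}.
What we add is the observation that the mixture of Zhou et al.\ is this conditional mean, and the proofs that result.
Our contributions are the following:
\begin{enumerate}
\item We prove the optimality theorem without constrained subproblems or first-order conditions. The same lines give the regret of every fair predictor, and hence uniqueness.
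\item We read the fairness--accuracy trade-off off the difference between the two bracketed expressions above.
\item We shorten the proof of the error bounds for estimated counterfactuals, keeping the same constants.
\end{enumerate}

\section{Preliminaries}

\paragraph{Notation}
We write $A\in\{0,1\}$ for the sensitive attribute, $X$ for the remaining features, $U$ for the latent variable and $Y$ for the target.
Let $p=\Prob(A=1)$ and $\sigma_A^2=p(1-p)$.
All maps are measurable, and equalities of random variables hold almost surely.
The target is integrable, so that a Bayes predictor $\phi^*$ is defined by $\phi^*(X,A)=\E[Y\mid X,A]$.

\paragraph{Losses}
In regression, $Y$ and the prediction $q$ are real.
In classification, $Y\in\{0,1\}$ and $q\in[0,1]$.
The respective losses $\ell$ and divergences $D$ are
\begin{align*}
\ell(q,y)&=(y-q)^2, & D(m,q)&=(m-q)^2,\\
\ell(q,y)&=-y\log q-(1-y)\log(1-q), & D(m,q)&=m\log\frac mq+(1-m)\log\frac{1-m}{1-q}.
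\end{align*}
A logarithmic term with coefficient zero is dropped.
The risk of a predictor $\phi$ is $\R(\phi)=\E[\ell(\phi(X,A),Y)]\in[0,\infty]$.

\paragraph{Counterfactual}
In a structural causal model \citep{pearl}, the features obey an equation $X=F(U,A)$.
Setting the attribute to $b$ leaves $U$ unchanged and produces the features $X_b=F(U,b)$.
Thus $X_0$ and $X_1$ are functions of $U$, and $X=X_A$.

\paragraph{Counterfactual Fairness}
We use the same constraint as \citet{zhou}.
\begin{definition}[Total Effect]
The total effect of a predictor $\phi$ is
\[
\TE(\phi)=\E\big|\phi(X,A)-\phi(X_{1-A},1-A)\big|=\E\big|\phi(X_1,1)-\phi(X_0,0)\big|.
\]
We call $\phi$ fair if $\TE(\phi)=0$.
\end{definition}

\section{Counterfactual Fairness via Conditioning}

\subsection{Problem Setup}

The hypotheses are those of \citet{zhou}, and our three theorems carry the same numbers as their counterparts in that paper.

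\begin{assumption}\label{asm}\leavevmode
\begin{enumerate}
\item The attribute $A$ is independent of $U$.
\item Each map $F(\cdot,a)$ has an inverse $h(\cdot,a)$, so that $h(F(u,a),a)=u$.
\end{enumerate}
\end{assumption}

By the second condition, $U=h(X,A)$ is a function of the observations.
Counterfactuals can then be computed by $G(x,a,b)=F(h(x,a),b)$, which satisfies
\begin{equation}\label{eq:G}
G(X_a,a,b)=X_b\qquad\text{for } a,b\in\{0,1\}.
\end{equation}

The losses enter the optimality proof only through the following classical fact (see \citealp{banerjee}).
It is proved, like all three theorems, in Appendix~\ref{app}.

\begin{lemma}\label{lem}
For either loss, $D(m,q)\ge0$, with equality only if $m=q$.
If a prediction $Q$ is a function of a random variable $W$, and $N=\E[Y\mid W]$, then
\[
\E[\ell(Q,Y)]=\E[\ell(N,Y)]+\E[D(N,Q)].
\]
\end{lemma}

\subsection{The Optimal Fair Predictor and Its Excess Risk}

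We begin with the main theorem.
Its first assertion is Theorem 3.3 of \citet{zhou}, and the second is the stronger form that our proof gives.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, define
\begin{equation}\label{eq:mix}
\phi^*_{\CF}(x,a)=\Prob(A=a)\,\phi^*(x,a)+\Prob(A=1-a)\,\phi^*\big(G(x,a,1-a),1-a\big).
\end{equation}
For squared loss and for cross-entropy,
\[
\phi^*_{\CF}\in\argmin_{\phi:\,\TE(\phi)=0}\R(\phi).
\]
More precisely, $\phi^*_{\CF}(X,A)=\E[Y\mid U]$, and every fair $\phi$ satisfies
\begin{equation}\label{eq:regret}
\R(\phi)=\R(\phi^*_{\CF})+\E\big[D\big(\phi^*_{\CF}(X,A),\phi(X,A)\big)\big].
\end{equation}
\end{theorem}

By \eqref{eq:regret}, the optimal fair prediction is almost surely unique whenever its risk is finite.
The cost of fairness is thus the cost of conditioning on $U$ in place of $(U,A)$.
To state it, suppose from now on that $0<p<1$, and put
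\[
\R^*=\R(\phi^*),\qquad \R^*_{\CF}=\R(\phi^*_{\CF}),\qquad \Delta=\E[Y\mid U,A=1]-\E[Y\mid U,A=0].
\]

\begin{theorem}[\citealp{zhou}]\label{thm:cost}
Under Assumption~\ref{asm},
\[
\R^*_{\CF}=\R^*+
\begin{cases}
\sigma_A^2\,\E[\Delta^2]&\text{for squared loss},\\
I(A;Y\mid U)&\text{for cross-entropy}.
\end{cases}
\]
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm:main} extends by changes of notation.
For a vector target with squared Euclidean loss, sum over coordinates.
For several classes, encode $Y$ as a one-hot vector. The last term of \eqref{eq:affine} becomes $\sum_kY_k\log(m_k/q_k)$, and $D(m,q)=\sum_k m_k\log(m_k/q_k)\ge\sum_k(m_k-q_k)=0$.
If $A$ takes finitely many values, and fairness means that all the $\phi(X_b,b)$ agree, replace the two expressions in \eqref{eq:two} by $\sum_b\mathbf 1\{A=b\}M_b$ and $\sum_b\Prob(A=b)M_b$.
\end{remark}

\subsection{Guarantees with Estimated Counterfactuals}

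Suppose that only an estimate $\hat G$ of $G$ is available.
Let $\hat\phi$ be the predictor \eqref{eq:mix} with $\hat G$ in place of $G$.

\begin{theorem}[\citealp{zhou}]\label{thm:err}
Let Assumption~\ref{asm} hold, and suppose that $\|\hat G(x,a,1-a)-G(x,a,1-a)\|_2\le\varepsilon$ for all $(x,a)$.
\begin{enumerate}
\item If $\phi^*$ is $L$-Lipschitz in $x$, then $\TE(\hat\phi)\le L\varepsilon$, and for squared loss
\[
\R(\hat\phi)\le\R^*_{\CF}+\sigma_A^2L^2\varepsilon^2+2\sigma_A^2L\varepsilon\,\E|\Delta|.
\]
\item If the logit of $\phi^*$ is $L$-Lipschitz in $x$, then for cross-entropy $\R(\hat\phi)\le\R^*_{\CF}+L\varepsilon$.
\end{enumerate}
\end{theorem}

The original proof of the second part applies the log-sum inequality twice and then compares the signs of the resulting terms.
We use only that a multiplicative lower bound is preserved by averaging.

\section{Related Works}

\textbf{Invariant Predictors as Conditional Means}\quad
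\citet{kusner} showed that functions of non-descendants of the attribute, such as $U$, are fair.
\citet[Lemma 3.1]{veitch} proved that, for a discrete attribute, there exists a statistic of the input whose functions are exactly the counterfactually invariant predictors.
\citet[proof of Theorem 1]{anthis} use the fact that the fair risk minimizer is the conditional mean given that statistic.
These are the closest precedents for our argument, and its last step is an instance of their principle.
To deduce \eqref{eq:mix} from them, one must still identify the statistic and evaluate the conditional mean.
Working with $U$ directly does both, and makes the existence lemma unnecessary.

\medskip\noindent
\textbf{Averaging over the Sensitive Attribute}\quad
\citet{wang} and \citet{lindholm} average a predictor over the marginal law of the attribute.
The latter contrast this with the average over its conditional law, which comes from the tower property.
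The two averages agree under independence, and our identity \eqref{eq:key} is this observation in the coordinates $(U,A)$.
Symmetrizing over counterfactuals to obtain fairness is used by \citet{zuo} for features, by \citet{zhou} for predictions, and by \citet{guldogan} for conformity scores.

\medskip\noindent
\textbf{Optimality under Counterfactual Fairness}\quad
The only earlier proof of Theorem~\ref{thm:main} that we know is that of \citet{zhou}.
\citet{lince} obtain an optimal fair regressor from Wasserstein barycenters, in a model where counterfactuals resample the feature noise.
Their closed form concerns squared loss and assumes that the Bayes prediction has a non-atomic law given the latent variable and the attribute.
In the present model that law is a point mass, so their result does not apply.

\section{Conclusion and Discussion}

\paragraph{Conclusion}
The mixture of factual and counterfactual Bayes predictions is the regression of $Y$ on $U$.
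Once this is noticed, the fact that makes $\phi^*$ optimal among all predictors also makes $\phi^*_{\CF}$ optimal among fair ones.
No separate analysis of the constrained problem is needed.

\paragraph{Comparison with prediction from $U$}
In the synthetic experiments of \citet{zhou}, the mixture has lower error than a model trained on the true $U$.
Theorem~\ref{thm:main} shows that the two methods estimate the same function.
The observed gap therefore comes from the way they are fitted, since their population optima coincide.

\paragraph{Role of independence}
The optimality proof uses independence only to obtain $\E[A\mid U]=p$.
Without it, $\E[Y\mid U]$ is still an optimal fair prediction, available through $U=h(X,A)$.
The computation \eqref{eq:key} then gives the mixture with $\Prob(A=1\mid U)$ in place of $p$.

\appendix

\section{Proofs}\label{app}

The first two subsections are the entire proof of the main theorem.

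\subsection{Proof of Lemma~\ref{lem}}

\begin{proof}
The claim about $D$ is clear for squared loss.
For cross-entropy, apply $s\log(s/t)\ge s-t$, which is strict unless $s=t$, to both summands.

Given $W$, the values $Q=q$ and $N=m$ are constants and $Y$ has mean $m$. Almost surely,
\begin{equation}\label{eq:affine}
\ell(q,Y)=\ell(m,Y)+
\begin{cases}
(m-q)(2Y-m-q)&\text{for squared loss},\\[2pt]
Y\log\frac mq+(1-Y)\log\frac{1-m}{1-q}&\text{for cross-entropy}.
\end{cases}
\end{equation}
The last term is affine in $Y$, so its conditional mean is its value at $Y=m$, namely $D(m,q)$.
Now average over $W$.
All three conditional means are nonnegative, so infinite values are allowed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The variables $M_b=\phi^*(X_b,b)$ are functions of $U$. Put
\begin{equation}\label{eq:two}
M^*=\phi^*(X,A)=(1-A)M_0+AM_1,\qquad M=(1-p)M_0+pM_1.
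\end{equation}
By \eqref{eq:G} and \eqref{eq:mix}, $\phi^*_{\CF}(X_a,a)=M$ for both values of $a$.
Hence $\phi^*_{\CF}$ is fair and $\phi^*_{\CF}(X,A)=M$.

Since $U$ is a function of $(X,A)$ and $\E[A\mid U]=p$, the tower property gives
\begin{equation}\label{eq:key}
\E[Y\mid U]=\E[M^*\mid U]=M.
\end{equation}

If $\phi$ is fair, then $\phi(X_1,1)=\phi(X_0,0)$, so $\phi(X,A)=\phi(X_0,0)$ is a function of $U$.
Lemma~\ref{lem} with $W=U$ now gives \eqref{eq:regret}, whose last term is nonnegative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}

\begin{proof}
Lemma~\ref{lem} with $W=(X,A)$ gives $\R^*_{\CF}=\R^*+\E[D(M^*,M)]$.
The pairs $(X,A)$ and $(U,A)$ determine each other, so $M^*=\E[Y\mid U,A]$ and $\Delta=M_1-M_0$.
Subtracting the two expressions in \eqref{eq:two} yields
\begin{equation}\label{eq:res}
M^*-M=(A-p)\Delta.
\end{equation}
For squared loss, independence gives $\E[(A-p)^2\Delta^2]=\sigma_A^2\,\E[\Delta^2]$.
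For cross-entropy, $M^*=\Prob(Y=1\mid U,A)$ and $M=\Prob(Y=1\mid U)$, so $\E[D(M^*,M)]$ is $I(A;Y\mid U)$ by definition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:err}}

\begin{proof}
Let $\hat X_b=\hat G(X_{1-b},1-b,b)$ and $\hat M_b=\phi^*(\hat X_b,b)$, and write $\hat M=\hat\phi(X,A)$.
Then $\|\hat X_b-X_b\|_2\le\varepsilon$, and
\begin{equation}\label{eq:hat}
\hat\phi(X_0,0)=(1-p)M_0+p\hat M_1,\qquad \hat\phi(X_1,1)=(1-p)\hat M_0+pM_1.
\end{equation}

For the first part, $|\hat M_b-M_b|\le L\varepsilon$.
The two predictions in \eqref{eq:hat} are thus within $pL\varepsilon$ and $(1-p)L\varepsilon$ of $M$, respectively.
It follows that $\TE(\hat\phi)\le L\varepsilon$ and $|\hat M-M|\le|A-p|L\varepsilon$.
With \eqref{eq:res}, this gives $|\hat M-M^*|\le|A-p|\,(|\Delta|+L\varepsilon)$.
For squared loss, Lemma~\ref{lem} with $W=(X,A)$, independence and Theorem~\ref{thm:cost} now give
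\[
\R(\hat\phi)\le\R^*+\sigma_A^2\,\E\big[(|\Delta|+L\varepsilon)^2\big]
=\R^*_{\CF}+\sigma_A^2L^2\varepsilon^2+2\sigma_A^2L\varepsilon\,\E|\Delta|.
\]

For the second part, put $c=e^{-L\varepsilon}\le1$.
Moving a logit $t$ by at most $L\varepsilon$ multiplies each class probability $1/(1+e^{\pm t})$ by at least $c$.
Hence $\hat M_b\ge cM_b$ and $1-\hat M_b\ge c(1-M_b)$.
Averaging as in \eqref{eq:hat} gives $\hat M\ge cM$ and $1-\hat M\ge c(1-M)$.
Therefore $\ell(\hat M,Y)\le\ell(M,Y)+L\varepsilon$, and taking expectations finishes the proof.
\end{proof}

\end{document}
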